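\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:\ }}{\hspace*{\fill}$\blacksquare$\par}

\title{\LARGE\bf Scale-free Output Synchronization of Heterogeneous Agents with Private Target Models on Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heterogeneous introspective linear agents that have not agreed on a target model. Each agent has a private target that it can track, with $p$ outputs, imaginary eigenvalues and Jordan blocks of size at most $\nu$. We seek linear time-invariant protocols under which, on every strongly connected graph, outputs and messages synchronize, and the possible synchronized outputs are exactly the trajectories common to all targets. We give such a scale-free design, with messages of dimension $p\nu(\nu+1)/2$. For $p\ge2$, we prove that every design needs a dimension of order at least $p\nu\log\nu$. Every design that depends continuously on the target needs at least $\nu+(p-1)\nu(\nu+1)/2$, and this value is exact on a subclass of targets.
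\end{abstract}

\section{Introduction}

A heterogeneous multi-agent system (MAS) can synchronize on a nontrivial trajectory only if its controlled agents share an internal model \cite{wieland}, that is, if their system intersection is nontrivial \cite{lunze}. Most designs install this model in advance. In the scale-free design of Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source}, which builds on \cite{yang}, the agents know nothing about the graph. They are, however, all reshaped into the same target model, and choosing that model is a centralized step.

We ask what happens if each agent takes this step alone. Its target then describes the trajectories it is able and willing to follow, and the best possible outcome is that the network keeps precisely the trajectories acceptable to everyone. Can a linear scale-free protocol find this intersection, and how much must the agents communicate?

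For neutrally stable targets, the first question can be answered by passivity \cite{chopra,tuna}, and constant targets lead to distributed solution of linear equations \cite{mou}. These arguments do not cover Jordan blocks, which are present as soon as ramps are allowed. The phase-based synthesis of \cite{wang} assumes shared semisimple modes. Blended dynamics \cite{lee} relies on sufficiently strong coupling, and the scalable design of \cite{ardelean} achieves practical synchronization. In autonomous synchronization \cite{yan,hu} no model is prescribed, but the agents update their models until they agree, so the outcome need not be a trajectory of the original ones. Known obstructions to scalability concern static high-order consensus \cite{tegling} or protocols without extra communication \cite{liu}.

In this paper, targets have $p$ outputs, imaginary eigenvalues and Jordan blocks of size at most $\nu$, and each agent can track its own. Graphs are strongly connected, protocols are linear and time-invariant, and messages must synchronize along with outputs. We obtain the following results.
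\begin{itemize}
\item The intersection can always be found with messages of dimension $p\nu(\nu+1)/2$. Each agent needs only its own model, its own target and $\nu$. It need not know the frequencies of the other targets.
\item When all agents share the target consisting of $p$ chains of $\nu$ integrators, the protocol of \cite{source} exchanges $p\nu$ scalars. With private targets and $p,\nu\ge2$, no design manages with that number, even if all targets are submodels of this one.
\item For $p\ge2$ and designs that depend continuously on the target, the optimal dimension is of order $p\nu^2$. On a subclass of targets we determine it exactly.
\end{itemize}

\subsection*{Notations and definitions}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\rho$ for the spectral radius, and $\col$ for vertical stacking. The zero polynomial has degree $-\infty$.

A graph on $N$ nodes has weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that $i$ receives information from $j$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $i\ne j$. If the graph is strongly connected, then $\alpha\T L=0$ for some vector $\alpha$ with positive entries.

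We use Vesentini's theorem \cite{vesentini}: if $M(z)$ is a holomorphic square matrix function, then $\log\rho(M(z))$ is subharmonic.

\section{Problem Formulation}

Consider $N$ agents
\begin{equation}\label{agent}
\dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i,\quad z_i=C_i^mx_i,
\end{equation}
where $y_i\in\R^p$ and $z_i$ is a local measurement. As in \cite{source}, agent $i$ produces a message $\eta_i\in\R^q$ and receives
\[
\zeta_i=\sum_{j}a_{ij}(y_i-y_j),\qquad
\hat\zeta_i=\sum_{j}a_{ij}(\eta_i-\eta_j).
\]
It also has a private target model $(R_i,S_i)$, with trajectory space
\[
\mathcal Y_i=\{t\mapsto R_ie^{S_it}\omega:\ \omega\text{ arbitrary}\}.
\]
We identify an observable pair with its trajectory space. In particular, $\mathcal P_\nu$ denotes the target consisting of all $\R^p$-valued polynomials of degree less than $\nu$.

\begin{definition}
$\mathbb T_\nu$ is the class of observable pairs $(R,S)$ with $p$ outputs such that $S$ has all eigenvalues on the imaginary axis and no Jordan block larger than $\nu$. The subclass $\mathbb T^1_\nu$ consists of $\mathcal P_\nu$ and of the pairs that are observable from their first output alone.
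\end{definition}

\begin{problem}\label{prob}
Let $\mathbb T\subseteq\mathbb T_\nu$ and $q$ be given. The \textbf{scalable output synchronization problem with private targets} is to find a \emph{design}, i.e., a rule that assigns to each agent model and each target in $\mathbb T$ satisfying Assumption \ref{ass} a protocol
\begin{equation}\label{prot}
\begin{aligned}
\dot x_{i,c}&=A_{i,c}x_{i,c}+B_{i,c}\zeta_i+C_{i,c}\hat\zeta_i+D_{i,c}z_i,\\
u_i&=E_{i,c}x_{i,c}+F_{i,c}\zeta_i+G_{i,c}\hat\zeta_i+H_{i,c}z_i,\\
\eta_i&=M_{i,c}x_{i,c}\in\R^q
\end{aligned}
\end{equation}
of any finite order. For all $N$, all such agents and targets, and all strongly connected graphs, the following must hold.
\begin{itemize}
\item[(P1)] For every initial condition there is $y_s\in\bigcap_i\mathcal Y_i$ such that $y_i-y_s\to0$ and $\eta_i-\eta_j\to0$ for all $i,j$.
\item[(P2)] Every $y_s\in\bigcap_i\mathcal Y_i$ is obtained from some initial condition.
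\end{itemize}
\end{problem}

\begin{assumption}\label{ass}
For each agent,
\begin{enumerate}
\item $(A_i,B_i)$ is stabilizable and $(C_i^m,A_i)$ is detectable;
\item there are $\Pi_i,\Gamma_i$ with $\Pi_iS_i=A_i\Pi_i+B_i\Gamma_i$ and $C_i\Pi_i=R_i$.
\end{enumerate}
\end{assumption}

\begin{remark}
The regulator equations in Assumption \ref{ass} say that an agent can track its own target. Right-invertibility is not required. Condition (P2) excludes the trivial solution of stabilizing every agent. Condition (P1) makes all coupling signals vanish, as they do in \cite{source}. A spanning tree would not suffice, because a group of agents that receives no information cannot adapt to the other targets.
\end{remark}

\section{Scalable Output Synchronization with Private Targets}

\subsection{Architecture of the protocol}

As in \cite{wieland}, each agent runs a reference generator and a local tracking controller. Our generator is a cascade of $\nu$ passive layers. Layer $k$ negotiates a whole trajectory with powers of $t$ up to $t^{k-1}$, including its lower-order coefficients. The growth that this trajectory causes is passed to layer $k-1$ and is never fed back. The reference is the sum of the layers. For identical agents, cascades of consensus systems were used in \cite{hansson}.

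\subsection{Protocol design}

\textbf{Step 1: splitting the target.} Write $S_i=D_i+J_i$, where $D_i$ is semisimple, $J_i$ is nilpotent and the two commute. Choose coordinates in which $D_i\T=-D_i$. Then
\begin{equation}\label{expand}
R_ie^{S_it}\omega=\sum_{l=0}^{\nu-1}\frac{t^l}{l!}\,R_iJ_i^le^{D_it}\omega .
\end{equation}
The coefficients $R_iJ_i^le^{D_it}\omega$ are trigonometric polynomials. They are determined by the trajectory on the left, whichever model generates it.

\textbf{Step 2: choosing the layers.} For $k=1,\dots,\nu$, let
\[
O_{i,k}=\col(R_i,R_iJ_i,\dots,R_iJ_i^{k-1}).
\]
In the \emph{full design}, put $\mathcal W_{i,k}=\ker J_i^k$. In the \emph{reduced design}, let $r_i$ be the first row of $R_i$ and put
\[
\mathcal W_{i,k}=\{\omega\in\ker J_i^k:\ r_iJ_i^le^{D_it}\omega\equiv0,\ 0\le l\le k-2\}.
\]
In both cases $D_i\mathcal W_{i,k}\subseteq\mathcal W_{i,k}$ and $J_i\mathcal W_{i,k}\subseteq\mathcal W_{i,k-1}$, where $\mathcal W_{i,0}=0$. Let $P_{i,k}$ be the orthogonal projection onto $\mathcal W_{i,k}$.

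\textbf{Step 3: designing the collaborative generator.} With states $\chi_{i,k}\in\mathcal W_{i,k}$ and $\chi_{i,\nu+1}=0$, set
\begin{equation}\label{gen}
\begin{aligned}
\dot\chi_{i,k}&=D_i\chi_{i,k}+J_i\chi_{i,k+1}-P_{i,k}O_{i,k}\T\hat\zeta_{i,k},\\
\eta_{i,k}&=O_{i,k}\chi_{i,k},\qquad
\hat\zeta_{i,k}=\textstyle\sum_j\ell_{ij}\eta_{j,k}.
\end{aligned}
\end{equation}
The message is $\eta_i=\col(\eta_{i,1},\dots,\eta_{i,\nu})$, and $\eta_{i,k}$ has $pk$ entries. In the reduced design, $k-1$ of these entries are identically zero for every agent and are not sent.

\textbf{Step 4: tracking.} Choose $K_i,H_i$ such that $A_i-B_iK_i$ and $A_i-H_iC_i^m$ are Hurwitz. With $\chi_i=\sum_k\chi_{i,k}$, set
\begin{equation}\label{track}
\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+H_i(z_i-C_i^m\hat x_i),\\
u_i&=\Gamma_i\chi_i-K_i(\hat x_i-\Pi_i\chi_i).
\end{aligned}
\end{equation}

\begin{theorem}\label{upper}
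The full design \eqref{gen}--\eqref{track} solves Problem \ref{prob} for $\mathbb T_\nu$ with $q=p\nu(\nu+1)/2$. The reduced design solves it for $\mathbb T_\nu^1$ with $q$ equal to
\[
q^*=\nu+(p-1)\frac{\nu(\nu+1)}2 .
\]
In both cases the convergence in (P1) is exponential.
\end{theorem}

\begin{remark}
Suppose that $(C_i,A_i)$ is detectable and that the imaginary eigenvalues of $A_i$ have Jordan blocks of size at most $\nu$. The agent may take its own imaginary-axis dynamics as its target, with $\Gamma_i=0$. The full design then gives $u_i\to0$, and the network retains exactly the persistent free motions that its members have in common.
\end{remark}

We first record the standard passivity argument \cite{chopra,tuna} for a single layer. Call a tuple $(\omega_i)$ with $\omega_i\in\mathcal W_{i,k}$ \emph{$k$-compatible} if $O_{i,k}e^{D_it}\omega_i$ does not depend on $i$. By \eqref{expand}, this holds if and only if $R_ie^{S_it}\omega_i$ does not depend on $i$.

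\begin{lemma}\label{layer}
If all $\chi_{i,k+1}$ decay exponentially along a solution of \eqref{gen}, then there is a $k$-compatible tuple such that $\chi_{i,k}-e^{D_it}\omega_i\to0$ exponentially.
\end{lemma}

\begin{pf}
Without the forcing terms $J_i\chi_{i,k+1}$, the function $V=\sum_i\alpha_i|\chi_{i,k}|^2$ satisfies
\[
\dot V=-\sum_{i,j}\alpha_ia_{ij}|\eta_{i,k}-\eta_{j,k}|^2 .
\]
The unforced layer is therefore the direct sum of an exponentially stable system and a system with almost periodic solutions. Along the latter, $V$ is nonincreasing and almost periodic, hence constant. The messages then agree, so these solutions have the form $e^{D_it}\omega_i$ with a $k$-compatible tuple. By variation of constants, a solution with exponentially decaying forcing approaches one of them exponentially.
\end{pf}

\begin{pf}[Proof of Theorem \ref{upper}]
For a $k$-compatible tuple, define
\begin{equation}\label{special}
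\chi_{i,k-l}(t)=\frac{t^l}{l!}J_i^le^{D_it}\omega_i,\qquad 0\le l<k,
\end{equation}
and let the layers above $k$ be zero. Each resulting message $\eta_{i,k-l}$ is $t^l/l!$ times a subvector of $O_{i,k}e^{D_it}\omega_i$, so it does not depend on $i$. Thus $\hat\zeta_i=0$, and differentiation shows that \eqref{special} solves \eqref{gen}. For this solution, $\chi_i=e^{S_it}\omega_i$.

Now take any solution of \eqref{gen}. Apply Lemma \ref{layer} with $k=\nu$ and subtract the corresponding solution \eqref{special}. In the remainder, layer $\nu$ decays exponentially. Repeat for $k=\nu-1,\dots,1$, noting that each subtraction leaves the higher layers unchanged. The original solution is thus a sum of solutions \eqref{special} and an exponentially decaying one. Consequently $\eta_i-\eta_j$ and $R_i\chi_i-y_s$ decay exponentially for some $y_s\in\bigcap_i\mathcal Y_i$.

Since $J_i\chi_{i,1}=0$, summing \eqref{gen} over $k$ gives $\dot\chi_i=S_i\chi_i+\delta_i$, where $\delta_i$ is linear in $\hat\zeta_i$. The error $e_i=x_i-\Pi_i\chi_i$ satisfies
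\[
\dot e_i=(A_i-B_iK_i)e_i+B_iK_i(x_i-\hat x_i)-\Pi_i\delta_i .
\]
Hence $y_i-R_i\chi_i=C_ie_i$ decays exponentially, which proves (P1).

For the full design, (P2) follows from \eqref{special} with $k=\nu$.

For the reduced design, call a trajectory $k$-simple if it contains no power of $t$ above $t^{k-1}$ and its first component is $t^{k-1}$ times a trigonometric polynomial. By \eqref{expand} and observability, a $k$-simple element of $\mathcal Y=\bigcap_i\mathcal Y_i$ comes from a $k$-compatible tuple. It therefore suffices to show that $\mathcal Y$ is spanned by such elements, with $k=1,\dots,\nu$.

If every target is $\mathcal P_\nu$, use the monomials. Otherwise some $(r_i,S_i)$ is observable, and elements of $\mathcal Y$ are determined by their first components. These components form a scalar space invariant under differentiation, which is spanned by functions $t^{k-1}\cos\theta t$ and $t^{k-1}\sin\theta t$. If $r_ie^{S_it}\omega$ is such a function, then $r_ie^{S_it}J_i^k\omega\equiv0$. Hence $J_i^k\omega=0$, and $R_ie^{S_it}\omega$ is $k$-simple.
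\end{pf}

\section{Lower Bounds on the Message Dimension}

Fix an agent model $(C,A,B,C^m)$ that satisfies Assumption \ref{ass} with the target $\mathcal P_\nu$. By restriction, it does so with every differentiation-invariant subspace of $\mathcal P_\nu$. For $\phi=(\phi_1,\dots,\phi_\nu)$ with $\phi_h\in\R^{p-1}$, define
\begin{align*}
\phi[f]&=\phi_1f+\phi_2\dot f+\dots+\phi_\nu f^{(\nu-1)},\\
\mathcal Y_\phi&=\{\col(f,\phi[f]):\ f\in\R[t],\ \deg f<\nu\}.
\end{align*}
Then $\mathcal Y_\phi\in\mathbb T^1_\nu$. We call a design \emph{locally continuous} if, for this agent model and all $\phi$ in some open ball, the matrices in \eqref{prot} have fixed sizes and are continuous in $\phi$. For instance, every semialgebraic design of bounded order is locally continuous.

\begin{theorem}\label{lower}
Let $p\ge2$.
\begin{enumerate}
\item Every locally continuous design that solves Problem \ref{prob} for $\mathbb T^1_\nu$, or for $\mathbb T_\nu$, satisfies
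\[
q\ge q^*-\rank(CB).
\]
\item Every design that solves Problem \ref{prob} for $\mathbb T_\nu$ satisfies
\[
q\ge\nu+(p-1)\sum_{j=1}^{\nu}\Big\lfloor\frac\nu j\Big\rfloor-\rank(CB).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Taking the agent $\ddot y=u$, $z=y$, removes the term $\rank(CB)$. For $\mathcal Y_\phi$ with state $\col(f,\dots,f^{(\nu-1)})$, the reduced design has $D_i=0$, its layers are the coordinate axes, and $R_i,\Pi_i,\Gamma_i$ can be taken affine in $\phi$. It is thus locally continuous. Among locally continuous designs, the least $q$ is therefore exactly $q^*$ for $\mathbb T^1_\nu$, and it lies between $q^*$ and $p\nu(\nu+1)/2$ for $\mathbb T_\nu$.
\end{remark}

\begin{remark}
The sum in part 2 is $\nu\ln\nu+O(\nu)$. When $CB=0$, that bound exceeds $p\nu$ for all $\nu\ge2$ and equals $q^*$ for $\nu\le2$. We do not determine the optimal order for discontinuous designs. Both proofs use the synchronization of messages in (P1).
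\end{remark}

The proof uses only directed rings. Their stability yields a norm in which every agent is a contraction. This norm sorts the steady-state signals into $\nu$ levels, and we show that level $k$ must by itself distinguish the targets up to degree $k-1$.

\subsection{Consequences of synchronization on rings}

Fix a design that solves the problem, and let $m=p+q$. An agent with target $X\subseteq\mathcal P_\nu$, together with its protocol, is a system
\[
\dot\xi=\mathcal A_X\xi+\mathcal B_X\col(\zeta,\hat\zeta),\quad
w=\col(y,\eta)=\mathcal C_X\xi .
\]
We factor out the unobservable subspace by compressing to its orthogonal complement. This increases no matrix norm, and
\begin{equation}\label{rk}
\rank(\mathcal C_X\mathcal B_X)\le q+\rank(CB).
\end{equation}
Write $\pi w=y$. On a directed ring with unit weights, the transfer matrix from $w_{i-1}$ to $w_i$ is
\[
T_X(s)=-\mathcal C_X(sI-\mathcal A_X-\mathcal B_X\mathcal C_X)^{-1}\mathcal B_X .
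\]
A \emph{word} of length $n$ is a product $W=T_{X_n}\cdots T_{X_1}$; the empty word is $I$. A rational matrix without a pole at $0$ acts on polynomial signals by substituting $d/dt$ in its Taylor series. Let $\mathcal V_X$ be the space of those free outputs $\mathcal C_Xe^{\mathcal A_Xt}\xi$ that are polynomials.

\begin{lemma}\label{ring}
Every $T_X$ is stable. Moreover, for each word $W$ of length $n\ge1$:
\begin{enumerate}
\item $\rho(W(s))\le1$ for $\operatorname{Re}s\ge0$;
\item the polynomials fixed by $W$ form the space $\bigcap_i\mathcal V_{X_i}$, and $\pi$ maps this space onto $\bigcap_iX_i$.
\end{enumerate}
Finally, $\dim\mathcal V_X\le q+\rank(CB)$.
\end{lemma}

\begin{pf}
Give agents with targets $X_1,\dots,X_n$ the inputs $a(w_i-w_{i-1})$, where $a>0$ and $w_0=zw_n$. Let $M(z)$ be the resulting system matrix.

Suppose that $z\ne1$ and $z^r=1$. A solution of this system extends, by $\xi_{i+n}=z^{-1}\xi_i$, to a complex solution on a ring of $rn$ agents. By (P1), $(1-z^{-1})w_i\to0$. An eigensolution with exponent in the closed right half plane therefore has $w_i=0$ for all $i$, and vanishes by observability. Hence $M(z)$ is Hurwitz.

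The function $\log\rho(e^{M(z)})$ is continuous and subharmonic. It is nonpositive on the unit circle, by density, and negative at $z=-1$. By the maximum principle, $M(z)$ is Hurwitz for $|z|<1$. Taking $n=1$ and $\lambda=a(1-z)$ shows that
\begin{equation}\label{hur}
\mathcal A_X+\lambda\mathcal B_X\mathcal C_X\ \text{ is Hurwitz for }\operatorname{Re}\lambda>0 .
\end{equation}
In particular $T_X$ is stable. Taking $a=1$ gives $\det(I-zW(s))\ne0$ for $|z|<1$ and $\operatorname{Re}s\ge0$, which is item 1.

By \eqref{hur} with $\lambda=1$, a polynomial input $w_{i-1}$ produces a unique polynomial state, with output $T_{X_i}w_{i-1}$. In particular, $\mathcal V_X$ is the space of polynomials fixed by $T_X$. A polynomial fixed by $W$ gives a polynomial solution on the ring. (If $n=1$, use two copies of the agent.) By (P1), all $w_i$ in this solution are equal and $\pi w_i\in\bigcap_iX_i$. Conversely, for $y_s\in\bigcap_iX_i$, take the solution provided by (P2). Its component at the eigenvalue $0$ is a polynomial solution with $y_i=y_s$. This proves item 2.

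For the last claim, drop the index $X$. By observability, $\mu=\dim\mathcal V$ is the algebraic multiplicity of $0$ in $\mathcal A$. With $G(s)=-\mathcal C(sI-\mathcal A)^{-1}\mathcal B$,
\begin{equation}\label{det}
\det(sI-\mathcal A-\lambda\mathcal{BC})=\det(sI-\mathcal A)\prod_{l=1}^d(1+\lambda g_l(s)),
\end{equation}
where the algebraic functions $g_l$ are the eigenvalues of $G$ that are not identically zero. By \eqref{hur}, $\mathcal A$ has no eigenvalue in the open right half plane, and $\operatorname{Re}g_l\ge0$ there. The leading Puiseux exponent of $g_l$, at $0$ or at $\infty$, thus lies in $[-1,1]$.

At infinity, $sg_l(s)$ stays away from zero while $sG(s)\to-\mathcal{CB}$. So $d\le\rank(\mathcal{CB})$. As $s\to0$ with $\lambda=1$, the left side of \eqref{det} has a nonzero limit and the right side is $O(s^{\mu-d})$. So $\mu\le d$, and \eqref{rk} completes the proof.
\end{pf}

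\subsection{Orders of steady-state signals}

Fix a \emph{library} $\mathbb L$, by which we mean a set of targets $X\subseteq\mathcal P_\nu$ that includes $\mathcal P_\nu$ and whose protocol matrices have bounded sizes and norms. From now on, words use only targets in $\mathbb L$.

The next lemma is a version of the Rota--Strang norm \cite{rota}, with control of its dependence on $s$. Products of transfer matrices were studied through the joint spectral radius for vehicle strings in \cite{rodonyi}.

\begin{lemma}\label{norm}
There are $c>0$, a positive integer $\kappa$, and norms $\|\cdot\|_s$ on $\R^m$ for all small $s>0$, such that for $X\in\mathbb L$
\[
|v|\le\|v\|_s\le s^{-\kappa}|v|,\qquad
\|T_X(s)v\|_s\le e^{-cs}\|v\|_s .
\]
\end{lemma}

\begin{pf}
Choose $b>0$ such that $|T_X(s)|\le e^{-1}$ on $\operatorname{Re}s=b$ for all $X\in\mathbb L$, and let $c=1/(2b)$. Apply the three lines theorem to the nonpositive subharmonic function $\log\rho(W(s))$. For a word of length $n$, it gives
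\begin{equation}\label{three}
\rho(W(s))\le e^{-2cns},\qquad 0<s<b .
\end{equation}
Below, $s>0$ is small, and neither its range nor the exponents $\kappa_1,\kappa_2,\kappa_3$ depend on the word. Cramer's rule and \eqref{hur} give $|T_X(s)|\le s^{-\kappa_1}$.

Over the field $\R(s)$, put all $T_X$ in a common block triangular form with irreducible diagonal blocks. The change of basis affects our estimates only by fixed powers of $s$.

Fix a diagonal position, and write $\bar W$ for that block of $W$. The blocks $\bar W$ span an algebra that acts irreducibly and is therefore simple. The kernel of the form $\tr(UV)$ is an ideal that does not contain $I$, so the form is nondegenerate. Choose a basis $\bar W_l$ coming from words, and let $U_l$ be the dual basis. Then
\[
\bar W=\sum_l\tr(\bar W\bar W_l)\,U_l .
\]
Each trace is at most $me^{-2cns}$ in modulus by \eqref{three}, and the $U_l$ are fixed rational matrices. Hence $|\bar W(s)|\le s^{-\kappa_2}e^{-2cns}$.

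Any block of $W$ is a sum of $O((1+n)^m)$ products. Each product consists of at most $m$ diagonal blocks of subwords, separated by fewer than $m$ off-diagonal blocks of single factors. Therefore
\[
|W(s)|\le s^{-\kappa_3}(1+n)^me^{-2cns}\le s^{-\kappa}e^{-cns}
\]
for a suitable $\kappa$. Now define $\|v\|_s=\sup e^{cns}|W(s)v|$, where the supremum is over all $n\ge0$ and all words of length $n$.
\end{pf}

Fix an ultrafilter on the positive reals that converges to $0$, and let $\lim$ denote the limit along it. For positive functions of $s$, write $\gamma\preceq\gamma'$ if $\lim\gamma/\gamma'<\infty$. Any two functions are then comparable. We identify two functions if each is $\preceq$ the other.

We say that $f\in\R(s)^m$ \emph{represents} the polynomial
\[
w(t)=\operatorname{Res}_{s=0}e^{st}f(s).
\]
In that case $Wf$ represents $Ww$, and $sf$ represents $\dot w$. Let $\mathcal M=\mathcal V_{\mathcal P_\nu}$. The \emph{order} of a nonzero $w\in\mathcal M$ is the least of the functions $\|f(s)\|_s$, over all representatives $f$ of $w$.

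To see that this minimum exists, note that each such $f$ has a pole at $0$, so $\|f(s)\|_s\succeq1/s$. The Laurent terms with exponent at least $\kappa$ contribute only $O(1)$ and may be discarded. We can therefore work in the finite-dimensional space $\mathcal L$ of truncated representatives of elements of $\mathcal M$. There, elements with pairwise inequivalent norms are linearly independent, so only finitely many classes occur.

Let $\mathcal F(\gamma)$ consist of $0$ and the elements of $\mathcal M$ of order $\preceq\gamma$. These are nested subspaces, so at most $\dim\mathcal M\le m$ orders occur. Moreover,
\begin{equation}\label{drop}
w\in\mathcal F(\gamma)\ \Longrightarrow\ \dot w\in\mathcal F(s\gamma).
\end{equation}

The following lemma is the main step. It says that two groups of agents cannot disagree about a signal only at the order of its derivative.

\begin{lemma}\label{sep}
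Let each of $\mathcal U,\mathcal U'$ be the intersection of $\mathcal M$ with finitely many $\mathcal V_X$, $X\in\mathbb L$. Suppose that $w\in\mathcal U\setminus\mathcal U'$ has order $\gamma$, and that this is the least order in $w+(\mathcal U\cap\mathcal U')$. Then $w\notin\mathcal U'+\mathcal F(s\gamma)$.
\end{lemma}

\begin{pf}
Suppose that $w=w'+v$, where $w'\in\mathcal U'$ and $v$ has a representative $g$ with
\[
\beta=\lim\|g(s)\|_s/(s\gamma(s))<\infty .
\]
By Lemma \ref{ring}, there are nonempty words $W,W'$ whose fixed spaces are $\mathcal U,\mathcal U'$. For $n\ge1$, the fixed space of $W^nW'$ is $\mathcal U\cap\mathcal U'$, and
\[
(I-W^nW')w=W^n(I-W')v .
\]
It follows that
\[
f_n=(I-W^nW')^{-1}W^n(I-W')g
\]
represents an element of $w+(\mathcal U\cap\mathcal U')$. By Lemma \ref{norm}, the inverse exists and
\[
\lim\frac{\|f_n(s)\|_s}{\gamma(s)}
\le\lim\frac{2\|g(s)\|_s}{(1-e^{-cns})\gamma(s)}=\frac{2\beta}{cn}.
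\]
Truncating $f_n$ does not change this limit.

The map $f\mapsto\lim\|f(s)\|_s/\gamma(s)$ is a seminorm on the subspace of $\mathcal L$ where it is finite. We have shown that its infimum is zero on the affine subspace of representatives of elements of $w+(\mathcal U\cap\mathcal U')$. In finite dimension, a seminorm attains its infimum on an affine subspace. This contradicts the minimality of $\gamma$.
\end{pf}

\subsection{Counting dimensions}

\begin{pf}[Proof of Theorem \ref{lower}]
In both libraries used below, each target is contained in only finitely many others. For $X\in\mathbb L$, put
\[
\mathcal U(X)=\bigcap_{X'\in\mathbb L,\ X'\supseteq X}\mathcal V_{X'}\subseteq\mathcal M .
\]
This space increases with $X$ and is invariant under differentiation. By Lemma \ref{ring}, $\pi\,\mathcal U(X)=X$.

For $\mathcal Y_\phi\in\mathbb L$ and $1\le k\le\nu$, a \emph{$k$-lift} of $\phi$ is an element $w\in\mathcal U(\mathcal Y_\phi)$ of least order subject to $\deg\pi w\ge k-1$. Denote its order by $\gamma_k(\phi)$. By \eqref{drop}, $\gamma_{k-1}(\phi)\preceq s\gamma_k(\phi)$ for $k\ge2$.

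Suppose that $X\in\mathbb L$ and that $X\cap\mathcal Y_\phi$ has no element of degree at least $k-1$. Adding an element of $\mathcal U(X)\cap\mathcal U(\mathcal Y_\phi)$ to a $k$-lift $w$ then preserves the degree constraint. Lemma \ref{sep} applies and gives
\begin{equation}\label{key}
w\notin\mathcal U(X)+\mathcal F(s\gamma_k(\phi)).
\end{equation}

We will find a set of parameters $\phi$ on which $\gamma_1,\dots,\gamma_\nu$ are constant. Their $k$-lifts have nonzero images in
\[
Q_k=\mathcal F(\gamma_k)/\mathcal F(s\gamma_k).
\]
Since $\mathcal F(\gamma_{k-1})\subseteq\mathcal F(s\gamma_k)$, Lemma \ref{ring} yields
\begin{equation}\label{count}
\sum_{k=1}^\nu\dim Q_k\le\dim\mathcal M\le q+\rank(CB).
\end{equation}

\emph{Part 1.} Let $\mathbb L$ consist of $\mathcal P_\nu$ and the $\mathcal Y_\phi$ with $\phi$ in a compact ball on which the design is continuous. Then $\mathcal U(\mathcal Y_\phi)=\mathcal M\cap\mathcal V_{\mathcal Y_\phi}$.

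An element $w\in\mathcal M$ lies in this space if and only if there is a state $\xi$ with $w^{(l)}(0)=\mathcal C\mathcal A^l\xi$ for all $l$ up to a fixed bound. Here we use the matrices before the observability reduction, which are continuous in $\phi$. Thus the intersection of $\mathcal U(\mathcal Y_\phi)$ with any fixed subspace is a projection of the kernel of a continuous matrix function.

The rank of such a function is constant on some smaller ball. After shrinking the ball finitely many times, all the spaces
\[
\mathcal U(\mathcal Y_\phi)\cap\mathcal F(\gamma),\quad
\mathcal U(\mathcal Y_\phi)\cap\mathcal F(\gamma)\cap\{\deg\pi w<k-1\}
\]
have constant dimension and vary continuously. The order $\gamma_k(\phi)$ is the least one at which these two spaces differ, so it is constant. Take a $k$-lift at the center and project it orthogonally, for a fixed inner product on $\mathcal M$, onto $\mathcal U(\mathcal Y_\phi)\cap\mathcal F(\gamma_k)$. Near the center, this gives a $k$-lift $w_k(\phi)$ that is continuous in $\phi$.

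Now vary only $\phi_1,\dots,\phi_k$. If $\phi$ and $\phi'$ first differ at an index $h\le k$, then $\phi[f]=\phi'[f]$ forces $f^{(h-1)}=0$, and hence $\deg f<k-1$. By \eqref{key} with $X=\mathcal Y_{\phi'}$, the images of $w_k(\phi)$ and $w_k(\phi')$ in $Q_k$ are not proportional.

We have obtained a continuous injection of an open subset of $\R^{(p-1)k}$ into the projective space of $Q_k$. By invariance of domain, $\dim Q_k\ge(p-1)k+1$. Substituting in \eqref{count} proves part 1.

\emph{Part 2.} Choose a set $\Omega$ of $pm^\nu$ points in $\R^{p-1}$, any $p$ of which are affinely independent. Let $\mathbb L$ consist of $\mathcal P_\nu$ and all sums of spaces $\mathcal Y_\phi$ with $\phi\in\Omega^\nu$. This library is finite.

Regard $\Omega^\nu$ as the leaves of a tree of depth $\nu$, and color each leaf by $(\gamma_1(\phi),\dots,\gamma_\nu(\phi))$. There are at most $m^\nu$ colors. Working towards the root, give each inner node a color shared by at least $p$ of its children. Following the color of the root, we find leaves $\phi^0$ and $\phi^{h,r}$, for $1\le h\le\nu$ and $1\le r<p$, all of one color, such that:
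\begin{itemize}
\item $\phi^{h,r}$ agrees with $\phi^0$ in its first $h-1$ entries;
\item for each $h$, the vectors $b_{h,r}=\phi^{h,r}_h-\phi^0_h$ form a basis of $\R^{p-1}$.
\end{itemize}

Fix $k$ and put $j=\nu-k+1$. List $\phi^0$ first, and then $\phi^{h,1},\dots,\phi^{h,p-1}$ for $h=k,k-j,k-2j,\dots$, as long as $h\ge1$. The list has $1+(p-1)\lfloor\nu/j\rfloor$ members.

Let $\phi=\phi^{h,r}$ be a member, and let $X$ be the sum of the targets of its predecessors. We claim that $X\cap\mathcal Y_\phi$ has no element of degree at least $k-1$. Otherwise, by differentiation, it contains some $y$ of degree exactly $k-1$. Define
\[
\Delta\col(f,g)=g-\phi^0[f].
\]
Since $y\in\mathcal Y_\phi$, the polynomial $\Delta y$ has degree $k-h$, and its leading coefficient is a nonzero multiple of $b_{h,r}$.

On the other hand, decompose $y\in X$ according to the predecessors. The term from $\phi^0$ is annihilated by $\Delta$. The terms with $h'\ge h+j$ contribute degree at most $\nu-h'<k-h$. Each term from $\phi^{h,r'}$ with $r'<r$ contributes zero or has leading coefficient along $b_{h,r'}$. These vectors are independent, so the sum of those terms is zero or has leading coefficient in their span. That span does not contain $b_{h,r}$, which proves the claim.

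The $k$-lifts of the predecessors lie in $\mathcal U(X)$. By \eqref{key}, the $k$-lifts of the listed parameters are therefore linearly independent in $Q_k$. Hence $\dim Q_k\ge1+(p-1)\lfloor\nu/j\rfloor$, and \eqref{count} proves part 2.
\end{pf}

\begin{remark}
For $p,\nu\ge2$, the proof shows that $\dim\mathcal M>p\nu=\dim\mathcal P_\nu$, so $\pi$ has a nontrivial kernel on $\mathcal M$. Every design for $\mathbb T_\nu$ thus has persistent modes that appear in the messages but not in the outputs. Some redundancy of the kind present in \eqref{gen} is unavoidable.
\end{remark}

\section{Example}

Let $p=\nu=2$, and let agent $i$ accept the trajectories $\col(f,\theta_i\dot f)$ with $f$ affine, where $\theta_i$ is private. The ramps $\col(t,\theta_i)$ of different agents have the same slope and differ only by constants. Nevertheless, if the $\theta_i$ are not all equal, it is the slope that must be removed.

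In the reduced design, write $\chi_{i,1}=\col(f_i,0)$ and $\chi_{i,2}=\col(0,g_i)$. Then \eqref{gen} becomes
\begin{align*}
\dot g_i&=-\sum_ja_{ij}\big[(g_i-g_j)+\theta_i(\theta_ig_i-\theta_jg_j)\big],\\
\dot f_i&=g_i-\sum_ja_{ij}(f_i-f_j),
\end{align*}
and agent $i$ tracks $\col(f_i,\theta_ig_i)$. For two agents with $a_{12}=a_{21}=a$, the matrix of the first equation is
\[
-a\begin{pmatrix}1+\theta_1^2&-1-\theta_1\theta_2\\-1-\theta_1\theta_2&1+\theta_2^2\end{pmatrix},
\]
which has negative trace and determinant $a^2(\theta_1-\theta_2)^2$.
\begin{itemize}
\item \emph{Case 1:} $\theta_1=\theta_2$. The slopes converge to their average, and the outputs synchronize on a common ramp.
\item \emph{Case 2:} $\theta_1\ne\theta_2$. The slopes converge to zero for every $a>0$, and the outputs converge to a common constant $\col(f,0)$.
\end{itemize}
In both cases, the trajectories that remain are exactly those in $\mathcal Y_1\cap\mathcal Y_2$.

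\end{document}
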